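# Simultaneous Perturbation Stochastic Approximation When the Root Is Not Unique

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Suppose that the roots of the gradient equation form a continuum, as in an overparameterized model. This paper asks which root is found by simultaneous perturbation stochastic approximation (SPSA). The loss is smooth, with bounded derivatives of order two and higher, and the gains have the usual orders $k^{-\alpha}$ and $k^{-\gamma}$. If $\alpha+2\gamma\le1$, as for the customary values 0.602 and 0.101, the iterate may approach no single root. For a convex loss with an affine set of minimizers we compute its drift along that set; on the softmax cross-entropy with three or more classes it diverges almost surely. Moreover, every smooth inward-pointing vector field on an $m$-dimensional ball is almost surely tracked by SPSA on some coercive convex loss in dimension $m+O(m^{1/3})$. Among linear two-measurement gradient approximations with bounded i.i.d. perturbations, we characterize those that converge on all such convex losses with an affine set of minimizers. In large dimensions, and for a given bound on the coordinate perturbations, their least noise variance is 3 times that of Bernoulli SPSA for the customary gains, and $\pi^2$ times if all gains are to be covered.**

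## I. Introduction

The simultaneous perturbation stochastic approximation (SPSA) algorithm of Spall [15] minimizes a loss $L:R^p\to R^1$ from two noisy measurements per iteration. Its convergence theory concerns an isolated root of

$$g(\theta)\equiv\frac{\partial L(\theta)}{\partial\theta}=0 .$$

Yet the application singled out in [15], weight estimation for neural networks, is one in which the roots often form a continuum. The same happens in any model with redundant parameters. This paper asks what SPSA does after it reaches such a set.

The question turns on the bias computed in [15, Proposition 2]. With step size $a_k$ and perturbation size $c_k$, the leading term in the $l$th element of the bias is proportional to

$$c_k^2\Big[L^{(3)}_{lll}+3\sum_{i\ne l}L^{(3)}_{iil}\Big]. \tag{1.1}$$

At an isolated nondegenerate root, the gradient holds this term in check. Along a continuum of roots nothing opposes it, and it accumulates on the time scale

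$$\tau_k=\sum_{i<k}a_ic_i^2 .$$

For the gains recommended in [16], $\tau_k$ grows like $k^{0.196}$. If the first coefficient in (1.1) were 3, the bias would be the gradient of a multiple of the Hessian trace, and the iterate would drift toward flat minimizers. The coefficient is 1 for every perturbation distribution allowed in [15]. We show that this discrepancy suffices to produce arbitrary dynamics, even when $L$ is convex.

Section II defines the algorithm and reviews related work. Section III derives the motion along the roots and shows that it can be prescribed at will. Section IV determines which gradient approximations restore convergence on affine sets of roots, and at what cost. Section V gives examples, including a convex loss on which SPSA almost surely cycles, and Section VI lists some open problems.

## II. The Algorithm and a Class of Gradient Approximations

Starting from a fixed $\hat\theta_1$, let

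$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k,\qquad \hat g_k=\frac{L(\hat\theta_k+c_k\Delta_k)-L(\hat\theta_k-c_k\Delta_k)+\epsilon_k}{2c_k}\,W_k, \tag{2.1}$$

where $\epsilon_k$ is the difference of the two measurement noises. The pairs $(\Delta_k,W_k)$ are independent copies of a *design*. By this we mean a pair $(\Delta,W)$ of random vectors in $R^p$ such that $\Delta$ is bounded, $E\|W\|^2<\infty$, and $E(W\Delta^T)=I$.

An *SPSA design* has i.i.d. symmetric elements $\Delta_l$ and weights $W_l=1/\Delta_l$. For such designs we take $E\Delta_l^2=1$, which only rescales $c_k$. The Bernoulli $\pm1$ distribution is the usual choice, and its optimality at isolated roots is studied in [14]. Other designs include random directions and finite differences along a random coordinate.

The closest earlier result is that of Zhang *et al.* [18], who show that the two-measurement method with Gaussian perturbations favors minimizers with a small Hessian trace. Ohzeki [11] observes that the mean of the Bernoulli estimate need not be a gradient field. Kaya and Hashemi [9] show, for $W=\Delta$, that the mean is always a gradient field only if $\Delta$ is spherically symmetric, and they exhibit a reversal of local stability at a fixed perturbation size. Here the perturbation size tends to zero, and our concern is the limiting behavior of the iterate.

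Convergence to a single point under summable bias is classical for convex losses [5]; see [17] for analytic losses. Reduction to a slow motion on a manifold of equilibria goes back at least to Katzenberger [8] and is applied to stochastic gradient descent in [10]. Proposition 2 below is an almost sure statement of that kind. Smooth convex counterexamples for other algorithms appear in [3]. The main contributions here are the realization of arbitrary dynamics (Propositions 3 and 6) and the criterion and cost for convergence (Propositions 4 and 5).

## III. Motion Along the Set of Roots

Let $\mathscr F_k$ be generated by all variables preceding iteration $k$. The following conditions hold throughout the paper.

**C1:** $a_k=a/(k+k_0)^\alpha$ and $c_k=c/k^\gamma$, where $a,c,\gamma>0$, $k_0\ge0$, and $\gamma+\frac12<\alpha\le1$.

**C2:** $(\Delta_k,W_k)$ is independent of $\mathscr F_k$. Given $\mathscr F_k,\Delta_k,W_k$, the noise $\epsilon_k$ has mean zero and variance bounded by a constant.

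**C3:** $L$ is infinitely differentiable, and each of its derivatives of order two or higher is bounded.

*Remarks on the conditions:* C1 is the gain condition of [15] for power sequences. It gives $\sum a_k=\infty$ and $\sum a_k^2/c_k^2<\infty$. We have $\tau_k\to\infty$ exactly when $\alpha+2\gamma\le1$. Boundedness of the iterates is not a standing assumption.

All norms are Euclidean, and $C$ denotes a constant that may change from line to line. We write $H$ for the Hessian, $L^{(j)}(\theta)[v]$ for the $j$th derivative in the direction $v$, and

$$D(\theta)=\big(L^{(3)}_{111}(\theta),\dots,L^{(3)}_{ppp}(\theta)\big)^T .$$

In relations involving indices $k\le n$, the symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in $n\ge k$.

### A. The Bias and Two Preliminary Results

Let $\bar g_k(\theta)=E\{W[L(\theta+c_k\Delta)-L(\theta-c_k\Delta)]\}/2c_k$, so that $E(\hat g_k\mid\mathscr F_k)=\bar g_k(\hat\theta_k)$.

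**Lemma 1:** For each $r\ge0$, uniformly in $\theta$,

$$\bar g_k(\theta)=g(\theta)+\sum_{j=1}^rc_k^{2j}B_j(\theta)+O(c_k^{2r+2}),\qquad B_j(\theta)=\frac{E\{W\,L^{(2j+1)}(\theta)[\Delta]\}}{(2j+1)!}. \tag{3.1}$$

The derivative of the remainder with respect to $\theta$ is also $O(c_k^{2r+2})$. Furthermore,

$$E(\|\hat g_k\|^2\mid\mathscr F_k)\le C(\|g(\hat\theta_k)\|^2+c_k^{-2}).$$

For every SPSA design,

$$B_1=\tfrac12\nabla\operatorname{tr}H-\tfrac13D. \tag{3.2}$$

*Proof:* The expansions follow from Taylor's theorem applied to $L$ and to its first partials. The noise-free difference quotient in (2.1) is at most $C(\|g(\hat\theta_k)\|+c_k^2)$ in magnitude, which with C2 gives the moment bound.

For an SPSA design, $E(\Delta_{i_1}\Delta_{i_2}\Delta_{i_3}/\Delta_l)$ equals 1 if the indices are a permutation of $(i,i,l)$ for some $i$, and equals 0 otherwise. Thus the $l$th element of $6B_1$ is the bracket in (1.1), as in [15]. This is (3.2). Q.E.D.

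We will use the theorem of Robbins and Siegmund [13]. If nonnegative adapted variables satisfy $E(U_{k+1}\mid\mathscr F_k)\le(1+\beta_k)U_k+\xi_k-\zeta_k$, then $U_k$ converges and $\sum\zeta_k<\infty$ a.s. on the event $\sum(\beta_k+\xi_k)<\infty$.

**Lemma 2:** Let $L$ be convex, with a nonempty set $M$ of minimizers that is compact or affine. Then, for every design, $\operatorname{dist}(\hat\theta_k,M)\to0$ a.s. If $\alpha+2\gamma>1$, then $\hat\theta_k$ converges a.s. to a point of $M$.

*Proof:* A finite convex function that is constant on a line is constant on each parallel line. Hence in the affine case $L$ is invariant under translations along $M$. In either case, for $\eta>0$,

$$\mu\equiv\eta^{-1}\inf\{L(\theta)-\min L:\operatorname{dist}(\theta,M)=\eta\}>0 .$$

Let $U(\theta)=(\operatorname{dist}(\theta,M)-\eta)_+^2$. This is the squared distance to a convex set, so its gradient is Lipschitz and has norm $2\sqrt U$. Convexity gives $\nabla U^Tg\ge2\mu\sqrt U$, and C3 gives $\|g\|\le C(\eta+\sqrt U)$. Writing $U_k=U(\hat\theta_k)$, we obtain from Lemma 1, for large $k$,

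$$E(U_{k+1}\mid\mathscr F_k)\le(1+Ca_k^2)U_k+Ca_k^2/c_k^2-\mu a_k\sqrt{U_k}.$$

Thus $U_k$ converges and $\sum a_k\sqrt{U_k}<\infty$, so $U_k\to0$ a.s. Since $\eta$ is arbitrary, the first assertion follows.

The second assertion uses the argument of [5]. For $\theta^*\in M$, let $Z_k=\|\hat\theta_k-\theta^*\|^2$. Convexity and Lemma 1 give

$$E(Z_{k+1}\mid\mathscr F_k)\le Z_k+C(a_kc_k^2+a_k^2/c_k^2)(1+Z_k).$$

Hence $Z_k$ converges a.s., simultaneously for a countable dense set of $\theta^*$ and therefore for all $\theta^*\in M$. Now take $\theta^*$ to be a limit point of $\hat\theta_k$. Q.E.D.

**Lemma 3:** Let $F:R^p\to R^1$ be smooth with a bounded Hessian. Almost surely on the event that $g(\hat\theta_k)$ and $\nabla F(\hat\theta_k)$ are bounded, we have $\hat\theta_{k+1}-\hat\theta_k\to0$ and

$$F(\hat\theta_n)-F(\hat\theta_k)=-\sum_{i=k}^{n-1}a_i\nabla F(\hat\theta_i)^T\bar g_i(\hat\theta_i)+o(1).$$

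*Proof:* On this event $\sum a_i^2E(\|\hat g_i\|^2\mid\mathscr F_i)<\infty$. Hence $\sum a_i^2\|\hat g_i\|^2<\infty$ a.s., which controls the increments and the second-order Taylor terms. The martingale with increments $a_i\nabla F(\hat\theta_i)^T[\hat g_i-\bar g_i(\hat\theta_i)]$ has summable conditional variances on this event, so it converges there a.s. Q.E.D.

### B. An Affine Set of Roots

**Proposition 1:** Let $L$ be convex with set of minimizers $\theta^*+T$, where $T$ is a linear subspace, and let $P$ be the orthogonal projection onto $T$. If $\alpha+2\gamma\le1$, then for every SPSA design

$$\hat\theta_k/\tau_k\to\tfrac13PD(\theta^*)\quad\text{a.s.}$$

In particular, $\|\hat\theta_k\|\to\infty$ a.s. whenever $PD(\theta^*)\ne0$.

*Proof:* By Lemma 2, $(I-P)(\hat\theta_k-\theta^*)\to0$, so $g(\hat\theta_k)$ is bounded. Lemma 3, applied to linear functions, shows that

$$P\hat\theta_n+\sum_{i<n}a_iP\bar g_i(\hat\theta_i)\quad\text{converges a.s.} \tag{3.3}$$

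These two facts hold for every design.

Since $L$ is invariant along $T$, we have $Pg=0$, $P\nabla\operatorname{tr}H=0$, and $D(\hat\theta_i)\to D(\theta^*)$. Lemma 1 therefore gives $c_i^{-2}P\bar g_i(\hat\theta_i)\to-\frac13PD(\theta^*)$. Divide (3.3) by $\tau_n$. Q.E.D.

### C. A Manifold of Roots

Convexity is not needed in this subsection. Let $M$ be a smooth embedded submanifold without boundary on which $g=0$. Suppose that $H(x)$ is positive definite on the normal space at each $x\in M$. With $P_x$ the projection onto the tangent space, define the *drift*

$$V(x)=-P_xB_1(x),\qquad x\in M. \tag{3.4}$$

Assume that the flow $\Phi_t$ of $V$ on $M$ exists for all $t\ge0$, as it does when $M$ is compact.

**Proposition 2:** Let $\alpha+2\gamma\le1$, and consider any design. Almost surely on the event that $\hat\theta_k$ is bounded and has all its limit points in $M$, the point $x_k\in M$ nearest to $\hat\theta_k$ is defined for large $k$, and for every $t>0$

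$$\lim_{k\to\infty}\ \max_{n:\,0\le\tau_n-\tau_k\le t}\|x_n-\Phi_{\tau_n-\tau_k}(x_k)\|=0. \tag{3.5}$$

*Proof:* By a countable exhaustion of $M$, it suffices to work on the event that $\hat\theta_k$ approaches a fixed compact subset of $M$. Near this subset the nearest-point map $\Pi$ is smooth. Put $x=\Pi(\theta)$ and $z=\theta-x$. Lemma 3 applies to $\Pi$ and $\|z\|^2$ after they are multiplied by a cutoff function.

We have $g(\theta)=H(x)z+O(\|z\|^2)$ and $\Pi'(\theta)=P_x+O(\|z\|)$. Also $P_xH(x)=0$, since $g$ vanishes on $M$. Hence, close to the compact subset and for some $\mu>0$,

$$z^Tg(\theta)\ge\mu\|z\|^2,\qquad\Pi'(\theta)g(\theta)=O(\|z\|^2).$$

The gradient of $\|z\|^2$ is $2z$, and $2z^T\bar g_i\ge\mu\|z\|^2-Cc_i^4$. Apply Lemma 3 to $\|z\|^2$. Since $z_k\to0$ and $\sum_{i=k}^{n-1}a_ic_i^4\le c_k^2(\tau_n-\tau_k)$, we obtain

$$\sum_{i=k}^{n-1}a_i(\|z_i\|^2+c_i^4)=o(1)(1+\tau_n-\tau_k). \tag{3.6}$$

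Next, Lemma 1 gives $\Pi'(\theta)\bar g_i(\theta)=-c_i^2V(x)+O(\|z\|^2+c_i^4)$. Applying Lemma 3 to the elements of $\Pi$ and using (3.6), we get

$$x_n-x_k=\sum_{i=k}^{n-1}a_ic_i^2V(x_i)+o(1)(1+\tau_n-\tau_k).$$

For $\tau_n-\tau_k\le t$, the points $\Phi_{\tau_n-\tau_k}(x_k)$ satisfy the same relation, because $\sum(a_ic_i^2)^2<\infty$. All the points involved lie in a compact subset of $M$, where $V$ is Lipschitz. Gronwall's inequality gives (3.5). Q.E.D.

*Note:* Relation (3.5) is the asymptotic pseudotrajectory property of [1]. By (3.2), the SPSA drift is the sum of a gradient descent on $\frac12\operatorname{tr}H$ and the term $\frac13P_xD$.

### D. Arbitrary Dynamics on a Convex Loss

We now show that the second term can be used to prescribe the drift without giving up convexity.

**Proposition 3:** Let $m,d\ge1$ and $p=m+d\le\binom{d+2}{3}$. There are orthonormal coordinates $(x,z)\in R^m\times R^d$ on $R^p$ with the following property. For every smooth vector field $V$ on $R^m$ such that $x^TV(x)<0$ when $\|x\|=1$, there is a convex loss $L$ satisfying C3 for which:

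i) $L$ is coercive, its set of minimizers is $K=\{\|x\|\le1,\ z=0\}$, and its Hessian on $K$ does not depend on $V$;

ii) for every SPSA design, every initial point, and all gains with $\alpha+2\gamma\le1$, the coordinates $(x_k,z_k)$ of $\hat\theta_k$ a.s. satisfy $z_k\to0$, $\limsup\|x_k\|<1$, and (3.5), where $\Phi$ is the flow of $V$.

The least admissible $d$ is asymptotic to $(6m)^{1/3}$.

*Proof:* We choose the coordinates, build a convex loss that is minimized on $K$, adjust its third derivatives, and then show that the iterate avoids the rim of $K$.

*1) Coordinates.* The tensors $w^{\otimes3}$ span the symmetric 3-tensors on $R^d$, a space of dimension $\binom{d+2}3$. Starting from a basis of $R^d$, choose $w_1,\dots,w_p$ that span $R^d$ and have linearly independent cubes. After an invertible linear map we may assume $\sum w_lw_l^T=I$.

The map $z=\sum\theta_lw_l$ then has orthonormal rows. Complete it to an orthogonal map by $x=\sum\theta_lt_l$, where $t_l\in R^m$ and $\sum t_lt_l^T=I$. By linear independence, there are cubic forms $\Gamma_1,\dots,\Gamma_p$ on $R^d$ with $\Gamma_i(w_l)=\delta_{il}$. We write $[v]_x$ and $[v]_z$ for the two parts of a vector $v$.

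*2) A base loss.* Let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1]$, positive on $(1,\infty)$, and equal to 1 on $[2,\infty)$. Then $h(x)=\int_0^{\|x\|}\chi$ is smooth and convex. Put

$$s=\|\theta\|^2-2,\qquad\omega=\|z\|^2+h(x)^2,\qquad R=\sqrt{s^2+\omega},\qquad\Lambda=s+R .$$

The function $\omega$ vanishes exactly on $K$, where $s\le-1$. Thus $R>0$ everywhere, and $\Lambda$ is smooth, nonnegative, and zero exactly on $K$.

Outside a compact set, $\Lambda-2s=s(\sqrt{1+\omega/s^2}-1)$. Here $\omega/s^2$ and each of its derivatives are $O(\|\theta\|^{-2})$. Hence $\Lambda-2s$ and all its derivatives are bounded, so $\Lambda$ is coercive and satisfies C3.

Fix a point $\theta_0$ and mark values there by the subscript 0. The Cauchy–Schwarz inequality gives

$$\Lambda(\theta)\ge s+(s_0s+z_0^Tz+h_0h)/R_0,$$

with equality at $\theta_0$. Comparing Hessians at $\theta_0$ shows that $\nabla^2\Lambda\ge2(\Lambda/R)I$ everywhere. Since $\omega=\Lambda(R-s)\le2R\Lambda$, it follows that $\nabla^2\Lambda\ge R^{-2}\|z\|^2I$. Thus $L_0=\Lambda+\|z\|^2$ satisfies, for $(u,v)\in R^m\times R^d$,

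$$L_0^{(2)}(x,z)[(u,v)]\ge R^{-2}\|z\|^2\|u\|^2+2\|v\|^2. \tag{3.7}$$

*3) Prescribing the drift.* Let $V_0(x)=-[B_1(x,0)]_x$, computed from (3.2) for $L_0$. Let $f$ be $V-V_0$ multiplied by a smooth even cutoff that equals 1 on $\|x\|\le1$ and is supported in $\|x\|\le2$. Let $\zeta$ be a smooth even function that equals 1 near $0\in R^d$ and is supported in the unit ball. For $0<\rho\le1$ put

$$G(x,z)=\tfrac12\zeta(z/\rho)\sum_{i=1}^p\big(t_i^Tf(x)\big)\Gamma_i(z),\qquad L=L_0+G .$$

The derivatives of $G$ through order two vanish on $z=0$, so $[\nabla\operatorname{tr}\nabla^2G]_x=0$ there. The $l$th coordinate direction is $(t_l,w_l)$, so $G^{(3)}_{lll}(x,0)=3t_l^Tf(x)$. By (3.2), $G$ adds $\sum t_lt_l^Tf=f$ to the drift. Therefore, for $L$,

$$-[B_1(x,0)]_x=V(x),\qquad\|x\|\le1. \tag{3.8}$$

On the support of $G$ we have $\rho^{-1}\|z\|\le1$. Hence, with $C$ independent of $\rho$,

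$$|G^{(2)}(x,z)[(u,v)]|\le C\|z\|\big(\|z\|\|u\|+\|v\|\big)^2\le2C\rho\big(\|z\|^2\|u\|^2+\|v\|^2\big).$$

Also $R$ is bounded there, independently of $\rho$. By (3.7) we can fix $\rho$ so small that $L^{(2)}[(u,v)]\ge\|v\|^2$ everywhere. Then $L$ is convex. Since $[g(x,0)]_z=0$, we have $L(x,z)\ge\Lambda(x,0)+\frac12\|z\|^2$, and i) follows. We also have

$$z^T[g]_z\ge\|z\|^2,\qquad x^T[g]_x\ge-C\|z\|^2. \tag{3.9}$$

The second inequality holds because $L_0$ is convex and even in $x$, while $G$ has compact support and $\partial G/\partial x=O(\|z\|^3)$.

*4) Avoiding the rim.* Lemma 2 gives $z_k\to0$ and $\limsup\|x_k\|\le1$. The first inequality in (3.9) yields (3.6) by the same argument as before.

By (3.8) and continuity, there are $\nu>0$ and $0<\eta<1$ such that $x^T[B_1]_x\ge\nu$ whenever $\big|\|x\|-1\big|\le\eta$ and $\|z\|\le\eta$. Thus, for large $i$ with $\|x_i\|>1-\eta$,

$$2x_i^T[\bar g_i(\hat\theta_i)]_x\ge\nu c_i^2-C\|z_i\|^2 .$$

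If $k$ is large and $\|x_i\|>1-\eta$ for $k\le i<n$, then Lemma 3 and (3.6) give

$$\|x_n\|^2\le\|x_k\|^2-\tfrac12\nu(\tau_n-\tau_k)+o(1).$$

Since $\tau_n\to\infty$, every excursion above $1-\eta$ ends. Since the increments tend to zero, late excursions begin at height $1-\eta+o(1)$. Hence $\limsup\|x_k\|\le1-\eta$.

The open unit ball is forward invariant under $V$. Proposition 2 therefore applies with $M=\{\|x\|<1,\ z=0\}$, and ii) follows. Q.E.D.

## IV. Relative Efficiency of Designs That Restore Convergence

By Lemma 2, convergence on the convex losses above can be recovered by taking $\alpha+2\gamma>1$. Slowly decaying gains are often preferred in finite samples, however [15], [16]. This section asks what is required of the design if the gains are kept. Throughout, $p\ge2$.

Define

$$A_j(u)=E[W(u^T\Delta)^{2j+1}],\qquad u\in R^p,$$

so that $A_0(u)=u$. Call the design *aligned to order $r$* if $A_j(u)$ is a scalar multiple of $u$ for all $u$ and all $j\le r$. For an SPSA design, the $l$th element of $A_1(u)$ is $3u_l\|u\|^2-2u_l^3$. Hence no SPSA design is aligned to order 1.

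**Proposition 4:** Fix the gains and a design, and let $r=\lfloor(1-\alpha)/(2\gamma)\rfloor$. If the design is aligned to order $r$, then $\hat\theta_k$ converges a.s. to a minimizer for every convex loss that satisfies C3 and has a nonempty affine set of minimizers. Otherwise there is such a loss for which $\|\hat\theta_k\|\to\infty$ a.s. from every initial point.

*Proof:* Note that $\sum a_kc_k^{2j}=\infty$ exactly when $j\le r$. Use the notation of Proposition 1. By invariance along $T$, the quantity $L^{(2j+1)}(\theta)[\Delta]$ is a homogeneous polynomial in $(I-P)\Delta$. It is therefore a linear combination of powers $(u^T\Delta)^{2j+1}$ with $u\perp T$. Consequently $PB_j\equiv0$ if $A_j(u)$ is always a multiple of $u$.

For a design aligned to order $r$, we thus have $P\bar g_k=O(c_k^{2r+2})$. Convergence follows from (3.3) and Lemma 2.

Otherwise, let $j\le r$ be the first order at which alignment fails, and let $u$ be a vector for which it fails. Take $L(\theta)=\phi(u^T\theta)$ with $\phi(t)=t^2+\sin t-t$. This loss is convex, its set of minimizers is $T=u^\perp$, and $\phi^{(2j+1)}(0)=(-1)^j$. By Lemmas 1 and 2,

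$$c_k^{-2j}P\bar g_k(\hat\theta_k)\to\frac{(-1)^j}{(2j+1)!}PA_j(u)\ne0 .$$

Divergence follows from (3.3). Q.E.D.

*Note:* The asymptotic normality result of [15] also requires $\gamma\ge\alpha/6$. With C1 this gives $\alpha>3/5$ and $\alpha+4\gamma>1$, so $r\le1$. For the values 0.602 and 0.101, $r=1$.

To compare designs, we follow the Bernoulli comparison in [15, Section IV] and allow each coordinate to be perturbed by at most $c_k$. Independent noise $\epsilon_k$ of variance $\sigma^2$ contributes $\sigma^2E\|W\|^2/(4c_k^2)$ to the total variance of $\hat g_k$. We therefore call $E\|W\|^2/p$ the *cost* of the design, and define

$$\kappa_r(p)=\inf\{E\|W\|^2/p:\ \Delta\in[-1,1]^p,\ (\Delta,W)\text{ aligned to order }r\}.$$

Bernoulli SPSA has cost 1. Finite differences along a random coordinate have cost $p$, as do random directions on the unit sphere. The cost measures noise variance only; the mean square error of the iterate also depends on the bias.

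**Proposition 5:** We have $\kappa_0(p)=1$ and

$$\frac{3p}{p+2}\le\kappa_1(p)\le3,$$

with equality on the left when $p\equiv1\pmod3$. There is a design with $\Delta\in[-1,1]^p$ and cost $\pi^2$ that is aligned to every order, and

$$\lim_{p\to\infty}\lim_{r\to\infty}\kappa_r(p)=\pi^2 .$$

*Proof:* We first give the designs. Let the $\Delta_l$ be independent, taking the values $-1,0,1$ with probabilities $\frac16,\frac23,\frac16$ (a scaled Gauss–Hermite rule), and let $W=3\Delta$. Then $A_1(u)=\|u\|^2u$ and the cost is 3.

If $N=(p+2)/3$ is an integer, put independent signs on a uniformly chosen set of $N$ coordinates and let $W=(p/N)\Delta$. The cost is $p/N$, and the $l$th element of $A_1(u)$ is

$$u_l^3+3\,\frac{N-1}{p-1}\,u_l\sum_{i\ne l}u_i^2=u_l\|u\|^2 .$$

Finally, let the $\Delta_l$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and let $W_l=\pi\tan(\pi\Delta_l/2)$. Integration by parts gives $E[WF(\Delta)]=E\nabla F(\Delta)$ for smooth $F$. This design is thus aligned to every order, and its cost is $\pi^2$.

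The lower bounds rest on an identity. If $A_j(u)$ is always a multiple of $u$, then $u_iA_{jl}=u_lA_{ji}$ for all $i,l$. Hence $A_j(u)=q(u)u$ for a homogeneous polynomial $q$ of degree $2j$. Let $v$ be a homogeneous polynomial vector field of degree $2j+1$. Apply the differential operator $v_l(\partial/\partial u)$ to $A_{jl}$ and sum over $l$. This gives

$$(2j+1)!\,E[W^Tv(\Delta)]=(\operatorname{div}v)(\partial/\partial u)\,q. \tag{4.1}$$

In particular, the left side vanishes when $v$ is divergence-free.

For $r=0$, we have $p=E(W^T\Delta)\le(pE\|W\|^2)^{1/2}$, so $\kappa_0(p)=1$.

For $r=1$, put $\lambda=3\|x\|^2/(p+2)$ and $v_l(x)=x_l+\frac12x_l(x_l^2-\lambda)$. The cubic part of $v$ is divergence-free, so $E[W^Tv(\Delta)]=p$. On the cube, $0\le\lambda\le3$ and

$$\|v(x)\|^2\le\frac{p+2}{12}\,\lambda\max\{(3-\lambda)^2,(2-\lambda)^2\}\le\frac{p+2}3 .$$

The Cauchy–Schwarz inequality gives $\kappa_1(p)\ge3p/(p+2)$.

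It remains to bound $\kappa_\infty=\lim_r\kappa_r(p)$, which exists by monotonicity. For each $r$, take a design admissible for $\kappa_r(p)$ with cost at most $\kappa_r(p)+1/r$. Define a vector measure on the cube by

$$\int F\,d\mu_r=\tfrac12E\{W[F(\Delta)-F(-\Delta)]\}.$$

A subsequence converges weakly to a measure $\mu$ of total variation at most $\sqrt{p\kappa_\infty}$, and $\int x^Td\mu=p$. By antisymmetry and (4.1), $\mu$ annihilates every divergence-free polynomial field. Hence $\int\partial_iF\,d\mu_l=\int\partial_lF\,d\mu_i$ for polynomials $F$, and by approximation for smooth $F$.

Convolve $\mu$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]^p$. The result is curl-free, so it equals $-\nabla\varphi$ for a smooth $\varphi$. The complement of $[-1-\varepsilon,1+\varepsilon]^p$ is connected, so we may take $\varphi=0$ there. Then

$$\int\varphi=\frac1p\int x^Td\mu=1,\qquad\int\|\nabla\varphi\|\le\sqrt{p\kappa_\infty}.$$

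Let $\beta>0$ satisfy $\beta(1+\varepsilon)<\pi/2$. On the enlarged cube put

$$\psi_l=\tan\beta x_l,\qquad S=\sum_l\psi_l^2,\qquad v=\psi/\sqrt{1+S}.$$

Then $\|v\|\le1$ and $\psi_l^2\le b\equiv\tan^2(\beta(1+\varepsilon))$. For $p>b+2$,

$$\operatorname{div}v=\frac{\beta}{\sqrt{1+S}}\Big[p+S-\frac{\sum_l(1+\psi_l^2)\psi_l^2}{1+S}\Big]\ge\beta\,\frac{(p-b-2)+(1+S)}{\sqrt{1+S}}\ge2\beta\sqrt{p-b-2}.$$

Consequently

$$\sqrt{p\kappa_\infty}\ge-\int v^T\nabla|\varphi|=\int|\varphi|\operatorname{div}v\ge2\beta\sqrt{p-b-2}.$$

Thus $\liminf_p\kappa_\infty\ge4\beta^2$. Since $\varepsilon$ is arbitrary, $\beta$ may be taken arbitrarily close to $\pi/2$. Q.E.D.

*Note:* The last design is a smoothed functional estimate in the sense of [7]. Its density is the one that minimizes Fisher information on an interval (see [2]). The lower bound here also covers dependent perturbations and arbitrary weights. Its final step is the vector field method for bounding a Cheeger constant [6].

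## V. Examples

In this section $\alpha+2\gamma\le1$ and the design is an SPSA design.

### A. Softmax Cross-Entropy

Let $q_1,\dots,q_p$ be positive probabilities summing to one, and let

$$L(\theta)=\log\sum_le^{\theta_l}-\sum_lq_l\theta_l .$$

This loss is convex and satisfies C3. Its minimizers form a line parallel to $(1,\dots,1)^T$, on which $L^{(3)}_{lll}=q_l(1-q_l)(1-2q_l)$. The sum of these terms is $6\sum_{i<j<n}q_iq_jq_n$. By Proposition 1, every element of the iterate satisfies

$$\frac{\hat\theta_{kl}}{\tau_k}\to\frac2p\sum_{i<j<n}q_iq_jq_n\quad\text{a.s.}$$

For $p\ge3$, all parameters therefore tend to $+\infty$, even with exact measurements, although the loss tends to its minimum.

### B. Selection of a Prescribed Minimizer

In Proposition 3 take $V(x)=x^\circ-x$, where $\|x^\circ\|<1$. Then (3.5) gives $\limsup\|x_n-x^\circ\|\le2e^{-t}$ for every $t$, so $\hat\theta_k\to(x^\circ,0)$ a.s. For every choice of $x^\circ$, the Hessian trace on $K$ is

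$$d\,[2+(2-\|x\|^2)^{-1}],$$

which is smallest only at $x=0$. The preference for flat minimizers found in [18] therefore does not extend to SPSA.

### C. Almost Sure Cycling

Take $m=d=2$ and $V(x)=(1-4\|x\|^2)x+Jx$, where $J$ is rotation by a right angle. Let $L$ be the convex loss on $R^4$ constructed in Proposition 3. To obtain cycling we must exclude convergence to the unstable origin. This is a statement of the type proved in [12], and we give a direct argument.

**Proposition 6:** Let the perturbations be Bernoulli $\pm1$. Let the $\epsilon_k$ be i.i.d. and independent of the perturbations, with mean zero, variance $\sigma^2>0$, and a finite fourth moment. Then, for this loss and every initial point, the set of limit points of $\hat\theta_k$ is a.s. the circle $\{\|x\|=\frac12,\ z=0\}$.

*Proof:* Since $V$ is odd, the construction gives an even $L$. Thus $g$, $B_1$, and $\bar g_k$ vanish at the origin, and Lemma 1 gives $\bar g_k=g+c_k^2B_1+O(c_k^4\|\theta\|)$. Near the origin we have $[g]_x=O(\|z\|^2)$, $[B_1]_x=-V(x)+O(\|z\|)$, and $B_1=O(\|\theta\|)$. Together with (3.9), these give

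$$-x^T[\bar g_k]_x\ge\tfrac34c_k^2\|x\|^2-C\|x\|\big(\|z\|^2+c_k^2\|z\|+c_k^4\|\theta\|\big),$$

$$z^T[\bar g_k]_z\ge\|z\|^2-Cc_k^2\|z\|\|\theta\|. \tag{5.1}$$

Let $Q=\|x\|^2-\frac12\|z\|^2$. Using $2c_k^2\|x\|\|z\|\le c_k^3\|x\|^2+c_k\|z\|^2$, we find $\delta>0$ such that $-\nabla Q^T\bar g_k\ge c_k^2\|\theta\|^2$ for $\|\theta\|\le\delta$ and large $k$.

Write $Q_k=Q(\hat\theta_k)$, so that $Q_{k+1}-Q_k=-a_k\nabla Q(\hat\theta_k)^T\hat g_k+a_k^2Q(\hat g_k)$. Let $m_k$ and $v_k$ be the conditional mean and variance of this increment, and put $\lambda_k=a_k/c_k^4$. Since $EQ(\Delta)=1$, we have, for $\|\hat\theta_k\|\le\delta$ and large $k$,

$$m_k\ge a_kc_k^2\|\hat\theta_k\|^2+\frac{\sigma^2a_k^2}{8c_k^2},\qquad v_k\le C\Big(\frac{a_k^2\|\hat\theta_k\|^2}{c_k^2}+\frac{a_k^4}{c_k^4}\Big)\le C_1\lambda_km_k .$$

The gain conditions imply $4\gamma<\alpha<1$, so $\lambda_k$ is eventually decreasing. Also $ka_kc_k^2$ is bounded away from zero. Hence there is $b>0$ such that $\sum_{i\ge k}\sigma^2a_i^2/(8c_i^2)\ge6b\lambda_k$.

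We use the inequality of Dubins and Savage [4]. For a square-integrable martingale $X_n$ starting from zero, with accumulated conditional variance $\langle X\rangle_n$, and for $u,w>0$,

$$P\big(X_n\ge u+w\langle X\rangle_n\text{ for some }n\big)\le(1+uw)^{-1}.$$

Apply it, given $\mathscr F_k$, to $X_n=\sum_{i=k}^{n-1}m_i-(Q_n-Q_k)$, stopped when the iterate leaves the $\delta$-ball. Take $u=b\lambda_k$ and $w=1/(2C_1\lambda_k)$. Except on an event of conditional probability at most $\vartheta=(1+b/(2C_1))^{-1}<1$, either the iterate leaves the ball or

$$\liminf_nQ_n\ge Q_k+\tfrac12\sum_{i\ge k}m_i-b\lambda_k\ge Q_k+2b\lambda_k .$$

Let $\mathcal E_N$ be the event that $\hat\theta_k\to0$ and $\|\hat\theta_k\|\le\delta$ for all $k\ge N$. For large $k$, we have shown that $P(\mathcal E_N\mid\mathscr F_k)\le\vartheta$ whenever $Q_k\ge-b\lambda_k$. By Lévy's zero–one law, a.s. on $\mathcal E_N$ we have, for all large $k$,

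$$\|\hat\theta_k\|\le\delta,\qquad Q_k<-b\lambda_k. \tag{5.2}$$

Condition (5.2) implies $\|z_k\|^2>2b\lambda_k$ and $\|\hat\theta_k\|\le2\|z_k\|$. By (5.1) and the identity $a_k^2/c_k^2=a_kc_k^2\lambda_k$, it therefore implies

$$E(\|z_{k+1}\|^2\mid\mathscr F_k)\le(1-a_k)\|z_k\|^2$$

for large $k$. For large $N'$, the probability that (5.2) holds throughout $N'\le k\le n$ is thus at most

$$\frac{\delta^2}{2b\lambda_n}\prod_{k=N'}^{n-1}(1-a_k).$$

This tends to zero because $\alpha<1$. Hence $P(\mathcal E_N)=0$ for every $N$, and a.s. $\hat\theta_k\not\to0$.

Since $z_k\to0$, there is a.s. an $\eta\in(0,\frac14)$ with $\|x_k\|\ge\eta$ infinitely often. Given $\varepsilon\in(0,\frac14)$, choose $t>0$ so that the flow carries $\{\eta\le\|x\|\le1\}$ to within $\varepsilon/2$ of the circle at all times from $t$ on. If $k$ is large and $\|x_k\|\ge\eta$, then (3.5) places $x_n$ within $\varepsilon$ of the circle whenever $t\le\tau_n-\tau_k\le3t$.

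Restarting repeatedly from an index with $t\le\tau_n-\tau_k\le2t$ shows that all later iterates stay within $\varepsilon$ of the circle. The flow traverses the circle in time $2\pi$, so by (3.5) each of its points is a limit point. Q.E.D.

## VI. Concluding Remarks

When the root is not unique, the $O(c_k^2)$ bias of SPSA can determine the limiting behavior of the iterate. For convex losses satisfying C3 with a compact or affine set of minimizers, the iterate converges if $\alpha+2\gamma>1$. For all other gains allowed by C1, it can escape to infinity, cycle, or follow any prescribed inward-pointing flow. The loss value converges in all these cases, and the motion is slow. It matters when the parameter estimate itself is of interest.

Several questions remain. Proposition 5 does not determine the intermediate costs $\kappa_r(p)$, $r\ge2$. Proposition 4 concerns affine sets of roots only. On a curved manifold, the three-point design of Section IV has $B_1=\frac16\nabla\operatorname{tr}H$, so its drift is a gradient flow, but we have not proved that its iterates always converge there. It would also be useful to know whether the cycling of Section V occurs for standard neural network losses with smooth activations.
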